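\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Init}{\textup{\textsc{Init}}}
\newcommand{\Fit}{\textup{\textsc{Fit}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}

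\title{Near-Optimal Distillation Guarantees under Algorithmic Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large network trained on a graph task may have learned a short dynamic program, and distillation asks us to recover that program. \citet{le2026} study this problem for $l$ rounds of message passing on $n$ vertices, where the update rule is a decision tree of size $s$ and depth $r$. Under a linear representation hypothesis, they state a running time exponential in $nrl$. For one round, under the same hypothesis, we give a deterministic, exact and sample-free algorithm that is polynomial in the input length and the latent dimension $m$. This also removes the factor $2^r$ from the decision-tree distillation theorem of \citet{boix2024}. The key step is a sharp packing bound: a function space of dimension $m$ contains at most $m^{\log_2 3}$ conjunctions. For general $l$, we show that the complexity is $2^{\widetilde\Theta(s)}$ under ETH. The previously stated bound would imply $\NP=\RP$, and the conjectured exponential lower bound in $n$ holds under Gap-ETH. Finally, if alignment is imposed on a single update and the updated bit has margin $1/\kappa$, we distill any number of rounds in time $\poly(\cdot)^{\kappa^2}$. This exponent is free of $n$, $r$ and $l$, and under ETH it is optimal up to logarithmic factors.
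\end{abstract}

\section{Introduction}

Many graph algorithms repeat one simple update at every vertex, and graph neural networks (GNNs) are built around the same loop \citep{xu2020}. A general-purpose model has no such loop in its architecture, but it may still learn the algorithm from data. Distillation \citep{hinton2015} then offers a way to recover the update rule and discard the rest of the model. One hopes that this is easier than learning from scratch, because trained networks often store intermediate quantities along linear directions of their activations \citep{elhage2022,park2024}.

\citet{boix2024} turned this hope into a theorem for decision trees. \citet{le2026} proposed an extension to local-iteration algorithms, in which a decision tree is applied at each of $n$ vertices for $l$ rounds. Their running time is exponential in the product of $n$, $l$ and the depth of the tree. They ask whether the dependence on $n$ can be removed, and conjecture that in full generality it cannot. In this work we determine, up to logarithmic factors, what belongs in the exponent.

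\subsection{Contribution of this paper}

We keep the target class of \citet{le2026} throughout. If the true rule has size $s$ and depth $r$, the distiller must return a rule of size at most $s$ and depth at most $r$. Their Theorem 4.2 states that this is possible in time
\begin{equation}\label{eq:old}
\poly\bigl(s^n,\,2^{nrl},\,d,\,m,\,\tau,\,B,\,1/\epsilon,\,\log(1/\delta)\bigr).
\end{equation}
Here $d$ is the number of inputs of the rule and $m$ is the latent dimension. The parameters $\tau$ and $B$ bound the norms of the linear readouts and of the representation.

\begin{tcolorbox}
Which exponential factors in \eqref{eq:old} can be removed, and what must the source network represent for distillation to take polynomial time?
\end{tcolorbox}

Our answer has three parts.
\begin{enumerate}
\item \textbf{For one round, every exponential factor can be removed.} Under the original hypothesis, we recover an exactly equivalent rule in deterministic time $\poly(d,m)$, using no samples (Theorem~\ref{thm:upper}(a)). The bound does not involve $2^r$, $\tau$, $B$, $\epsilon$ or $\delta$.

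\item \textbf{For general $l$, the exponent is $s$, up to logarithms.} Time $(s+n)^{O(s)}\cdot\poly$ suffices without any alignment (Theorem~\ref{thm:upper}(c)). Under ETH this is nearly optimal for aligned sources, already with four vertices and two rounds (Theorem~\ref{thm:lower}). The same reduction shows that \eqref{eq:old} would imply $\NP=\RP$. We also prove the conjectured exponential lower bound in $n$, under Gap-ETH.

\item \textbf{Aligning one update removes $n$, $r$ and $l$ from the exponent.} Suppose the source represents the paths of a single update, and an unknown linear classifier reads the updated bit with margin $1/\kappa$. Then any number of rounds can be distilled in time $\poly(\cdot)^{\kappa^2}$, without labels for intermediate states (Theorem~\ref{thm:upper}(b)). The exponent $\kappa^2$ is again nearly optimal.
\end{enumerate}
The third result changes the hypothesis. The second explains why a change is needed: unless $\NP=\RP$, no theorem with the original source and target classes can match \eqref{eq:old} in all parameter regimes.

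\subsection{Related works}

\textbf{Distillation.} \citet{boix2024} introduced PAC-distillation. He distills linearly represented decision trees in time polynomial in $s$ under the uniform distribution, and polynomial in $2^r$ under arbitrary distributions. Both bounds depend on $\tau$ and $B$. We use his two-phase plan, as do \citet{le2026}: grow a pool of candidate paths, then assemble a tree by the dynamic program of \citet{guijarro1999} and \citet{mehta2002}. Our pruning test and packing bound are different. The latter is proved by an induction on coordinates in the style of \citet{kane2017}.

\textbf{Hardness of proper learning.} Distributing constraints among a few components is a classical source of hardness \citep{pitt1988}. \citet{koch2023} proved that properly learning decision trees with queries is $\NP$-hard. That result does not exclude time $\poly(d,2^r)$, so it does not contradict \eqref{eq:old}. \citet{komusiewicz2023} give algorithms exponential in the total size, and lower bounds, for fitting tree ensembles to a sample. A lower bound for distillation has to meet an additional requirement: the reduction must supply a network for the entire function, and an aligned representation, without knowing a solution.

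\textbf{Learning iterated computations.} \citet{joshi2025} separate learning an iterated rule from final answers and learning it from full traces. \citet{fetrat2026} and \citet{wittig2026} give conditions under which GNNs can be trained to execute algorithms. Our distiller receives no traces. It guesses the mistakes of the perceptron \citep{novikoff1962} on them. Guessing the mistakes of an online learner is a known device in agnostic learning \citep{bendavid2009,diakonikolas2020}.

\section{Preliminaries}

A \emph{conjunction} is a product of literals on distinct variables, viewed as a real function on the Boolean cube. The empty conjunction is the constant $1$. The \emph{size} of a decision tree is its number of internal nodes. Counting leaves or all nodes would only reparametrize the results. Without loss of generality, no variable is queried twice on a path. Each node of a tree $T$ has a \emph{root-prefix conjunction}, which indicates that the node is reached. We write $Z'_T$ for the set of these conjunctions.

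\paragraph{PAC-distillation} A distiller receives a source network $f\in\cF$ and independent samples from an unknown distribution $\cD$. It \emph{$(\epsilon,\delta)$-distills} $\cF$ into $\cC$ if, for all $f$ and $\cD$, with probability at least $1-\delta$ it returns $g\in\cC$ such that $\Pr_{x\sim\cD}[g(x)\ne f(x)]\le\epsilon$.

\paragraph{Linear representations} A source comes with a latent representation $\varphi$ taking values in $\R^m$, and $B=\max_x\|\varphi(x)\|$. It satisfies the \emph{$\tau$-linear representation hypothesis} ($\tau$-LRH) for a set of functions if each of them equals $\langle w,\varphi(\cdot)\rangle$ on all inputs, for some $w$ with $\|w\|\le\tau$.

Evaluations of the source and its representations have unit cost, as in \citet{boix2024}. We also count exact arithmetic operations at unit cost. For rational representations, the bit complexity of our algorithms is larger by a factor polynomial in the parameters and the bit length.

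\paragraph{Hardness assumptions} We use the randomized forms of two standard hypotheses. ETH says that no bounded-error algorithm decides 3-SAT on $L$ clauses in time $2^{o(L)}$ \citep{ipz2001}. In \emph{$(\gamma,D)$-Gap-3SAT}, the input has $K$ clauses and each variable occurs at most $D$ times. One must distinguish satisfiable formulas from those in which every assignment violates at least $\gamma K$ clauses. Gap-ETH says that, for some constants $\gamma\in(0,1)$ and $D$, no bounded-error algorithm does so in time $2^{o(K)}$ \citep{dinur2016,manurangsi2017}.

\section{Distillation framework}

We work in the general model of \citet[Section 3 and Appendix C]{le2026}, where the rule may query the identifier of the current vertex and any previous state. The number $n$ of vertices is a power of two. An input is a pair $x=(\Init,y)$ with $\Init\in\{0,1\}^n$. The \emph{static bits} $y$ consist of the adjacency bits of the graph and, optionally, extra input bits. Le and Weber allow the extra bits so that $d$ can grow while $n$ stays fixed.

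\begin{definition}[Local-iteration algorithm]
A \emph{rule} is a Boolean function $g$ of $\xi=(v,h,y)\in\{0,1\}^d$, where $v\in[n]$ is written with $\log_2n$ identifier bits and $h\in\{0,1\}^n$. On input $(\Init,y)$, set
\[
h_0=\Init,\qquad h_{v,t}=g(v,h_{t-1},y)\quad(v\in[n],\ t\in[l]),
\]
where $h_t=(h_{v,t})_{v\in[n]}$. The output is $\cA^l[g](\Init,y)=h_{n,l}$.
\end{definition}

A tree is in \emph{selector form} if it first reads all identifier bits and then enters a subtree $T_v$ for vertex $v$.

\subsection{Target class and source classes}

The target class $\cC_{s,r}$ consists of the algorithms $\cA^l[T]$, where $T$ is a decision tree of size at most $s$ and depth at most $r\le d$. The distiller knows $s,r,l$ and must output the tree.

\begin{definition}[Local-iteration alignment, \citealp{le2026}]
The class $\cF^\tau_{s,r}$ consists of the sources that compute $\cA^l[T]$ for such a tree $T$ and satisfy $\tau$-LRH for $Z_T=\{\cA^l[b]:b\in Z'_T\}$.
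\end{definition}

Our second source class concerns one update. Since $\Init$ is arbitrary, an argument $\xi=(v,h,y)$ of the rule is just a vertex together with an input of the source. We may therefore speak of the embedding that the source assigns to $\xi$.

\begin{definition}[One-step alignment]\label{def:onestep}
A source computing $\cA^l[T]\in\cC_{s,r}$ is \emph{$\kappa$-one-step aligned} if it comes with maps $\varphi,\psi:\{0,1\}^d\to\R^m$, possibly equal, such that:
\begin{enumerate}[label=(\roman*)]
\item every $b\in Z'_T$ equals $\langle w_b,\varphi(\cdot)\rangle$ for some $w_b$, of any norm;
\item some $w^*$ with $\|w^*\|\cdot\max_\xi\|\psi(\xi)\|\le\kappa$ satisfies $(2T(\xi)-1)\langle w^*,\psi(\xi)\rangle\ge1$ for all $\xi$.
\end{enumerate}
The distiller knows $\kappa$. It is not given $w^*$ or any $w_b$.
\end{definition}

\textbf{On the two conditions.} Condition (i) is local-iteration alignment for one round, imposed at every vertex and with no norm bound. Condition (ii) asks for a linear classifier of the updated bit. If $\varphi$ satisfies $\tau$-LRH for $Z'_T\cup\{T\}$, both hold with $\psi=\varphi$ and $\kappa=3\tau B$. A source with one embedding for the whole graph, and separate readouts for each vertex, is covered by tensoring the embedding with the $v$-th standard basis vector of $\R^n$. This multiplies $m$ and $\kappa^2$ by $n$.

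\section{Efficient distillation and its limits}

\subsection{Iterated path features can omit most of the rule}

For $l=1$, the features $Z_T$ include every path that affects the output. With more rounds this is no longer so.

\begin{lemma}\label{lem:blind}
Let $l\ge2$, let $T$ be in selector form, and suppose that $T_n$ never queries the state of vertex $n$. Let $T_n^0$ be obtained from $T_n$ by fixing all state bits to $0$. Then $Z_T\subseteq\{0\}\cup Z'_{T_n^0}$.
\end{lemma}

The proof is in Appendix~\ref{app:blind}. For such rules, an aligned representation need not depend on $T_1,\dots,T_{n-1}$ at all.

The same observation locates an error in the proof of \eqref{eq:old}. Lemma C.3 of \citet{le2026} bounds, independently of $d$, the number of $k$-literal conjunctions $b$ for which $\cA^l[b]$ has a low-norm readout. However, $\cA^l[b]=0$ whenever $b$ contains an identifier literal that vertex $n$ violates. There are at least $\binom{d-1}{k-1}$ such conjunctions, and all have the readout $w=0$.

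\subsection{Distillation guarantees}

Our main theorem gives three algorithms. The last two draw
\begin{equation}\label{eq:N}
N=\Bigl\lceil\frac{(2s+1)\ln(d+3)+\ln(1/\delta)}{\epsilon}\Bigr\rceil
\end{equation}
samples.

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For $l=1$, a deterministic algorithm maps every $f\in\cF^\tau_{s,r}$ to a member of $\cC_{s,r}$ that equals $f$ on all inputs. It uses no samples and runs in time $\poly(d,m)$.
\item For every $l$, the $\kappa$-one-step aligned sources can be $(\epsilon,\delta)$-distilled into $\cC_{s,r}$ in time
\[
(Nnl)^{\kappa^2}\cdot\poly(N,d,l,m,\kappa).
\]
\item For every $l$, all sources that compute a member of $\cC_{s,r}$, aligned or not, can be $(\epsilon,\delta)$-distilled into $\cC_{s,r}$ in time $(s+n)^{O(s)}\cdot\poly(N,d,l)$.
\end{enumerate}
\end{theorem}

\textbf{Efficiency.} For constant $\kappa$, part (b) is polynomial in the graph size, the number of rounds and the tree size simultaneously, at any depth. As another example, suppose $\varphi$ stores exactly the features $Z'_T\cup\{T\}$ along unknown orthonormal directions. Then $\tau=1$ and $B^2\le r+2$, so the exponential factor is $2^{O(r\log(Nnl))}$, compared with $2^{O(nrl)}$ in \eqref{eq:old}. If the source also reveals the values of the rule, recovery is exact and takes time $\poly(d,m)$ for every $l$ (Lemma~\ref{lem:exact}).

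\textbf{Improvement over earlier bounds.} Part (a) has the same hypothesis and target as the one-round case of \eqref{eq:old}. With $n=1$, it is a statement about ordinary decision trees, and it strengthens Theorem 3.6 of \citet{boix2024}. For trees of depth $\Theta(s)$, that distribution-free bound is exponential in $s$ and ours is polynomial.

Part (c) is an elementary search, included because it turns out to be nearly optimal. It also takes $l$ out of the exponent. For per-vertex trees of bounded size, it gives $2^{O(n\log n)}$ where \eqref{eq:old} gives $2^{O(nl\log n)}$.

\paragraph{The distillation algorithm} Algorithm~\ref{alg:main} proves part (b), and its first phase is shared with part (a). The full proof of Theorem~\ref{thm:upper} is in Appendix~\ref{app:upper}. It rests on the following bound, which involves neither norms nor lengths of conjunctions.

\begin{lemma}[Packing by dimension]\label{lem:packing}
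A linear space of real functions on $\{0,1\}^d$ of dimension $m$ contains at most $m^{\log_23}$ conjunctions.
\end{lemma}

Equality holds for the space of all functions of $k$ fixed variables, which has dimension $2^k$ and contains $3^k$ conjunctions.

\begin{algorithm}[t]
\caption{Distillation under one-step alignment}\label{alg:main}
\textbf{Input} Source $f$ with maps $\varphi,\psi$; samples $x_1,\dots,x_N$; parameters $s,r,l,\kappa$\\
\textbf{Output} A tree of size at most $s$ and depth at most $r$
\begin{algorithmic}[1]
\State \textit{Phase 1: building the pool}
\State $\cP_0\gets\{1\}$
\For{$i=1$ to $r$}
\State $\cS_i\gets$ all extensions of a member of $\cP_{i-1}$ by a literal on a new variable
\State $X_i\gets$ a test set for $\cS_i$
\State $\cP_i\gets\{b\in\cS_i:\text{some $w$ satisfies }\langle w,\varphi(\xi)\rangle=b(\xi)\text{ for all }\xi\in X_i\}$
\EndFor
\State $\cP\gets\cP_0\cup\dots\cup\cP_r$
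\Statex
\State \textit{Phase 2: searching for the hidden states}
\State $\cW_0\gets\{0\}$, and $\cW_k\gets\emptyset$ for $k\ge1$
\For{$k=0$ to $\lfloor\kappa^2\rfloor$, and each $w\in\cW_k$}
\State run $\cA^l[g_w]$ on $x_1,\dots,x_N$, where $g_w(\xi)=\mathbf 1[\langle w,\psi(\xi)\rangle>0]$
\State $Y\gets$ the set of arguments at which these runs evaluate $g_w$
\State $\widehat T\gets$ a smallest tree with $Z'_{\widehat T}\subseteq\cP$ that agrees with $g_w$ on $Y$, if one exists
\If{$\widehat T$ exists, has size at most $s$, and $\cA^l[g_w](x_j)=f(x_j)$ for all $j$}
\State \textbf{return} $\widehat T$
\EndIf
\State add $w+(1-2g_w(\xi))\psi(\xi)$ to $\cW_{k+1}$ for every $\xi\in Y$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Phase 1.} Random probes cannot distinguish a long conjunction from zero, so we choose the probe points ourselves. A \emph{test set} for a family of functions is a set of points on which no nonzero member of their span vanishes. For conjunctions, a small test set can be computed in polynomial time. A candidate that passes the probe on this set need not be represented on the whole cube. Nevertheless, the candidates that pass span a space of dimension at most $m$, which is all that Lemma~\ref{lem:packing} needs.

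\textbf{Phase 2.} A guess $w$ for the classifier determines all hidden states on the sample, and we try to fit one tree to the resulting updates. If this fails, or if an output is wrong, then $w$ has misclassified one of at most $Nnl$ updates. We branch on which one. Along the correct branch we are running the perceptron, so at most $\kappa^2$ corrections are needed.

\subsection{Matching lower bounds}

In the next theorem, $\poly$ stands for any fixed polynomial in $d,m,s,2^r,\tau,B$ and $1/\epsilon$.

\begin{theorem}\label{thm:lower}
Let $l=2$ and $\delta=1/3$. There is a constant $C$ for which the following hold, even if $\cD$ is uniform and the distiller is given the weights of a ReLU source network of size $\poly(d)$.
\begin{enumerate}[label=(\alph*)]
\item Let $n=4$, $m=3$ and $\tau=1$, with extra input bits. Unless $\NP=\RP$, the class $\cF^\tau_{s,r}$ cannot be distilled into $\cC_{s,r}$ in time $\poly$. Under ETH, time $2^{s/\log^Cs}\cdot\poly$ does not suffice.
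\item Let $s=O(n)$ and $r=O(\log n)$, with no extra input bits. Under ETH, the class $\cF^\tau_{s,r}$ cannot be distilled into $\cC_{s,r}$ in time $2^{n/\log^Cn}\cdot\poly$. Under Gap-ETH, time $2^{o(n)}\cdot\poly$ does not suffice.
\item Let $n=4$, with extra input bits. Under ETH, the $\kappa$-one-step aligned sources cannot be distilled into $\cC_{s,r}$ in time $2^{\kappa^2/\log^C\kappa}\cdot\poly$.
\end{enumerate}
\end{theorem}

For $n=4$ and $l=2$, the bound \eqref{eq:old} is $\poly$. Part (a) therefore shows that Theorem 4.2 of \citet{le2026} is false unless $\NP=\RP$. Part (b) establishes their conjecture under Gap-ETH.

The proof, in Appendix~\ref{app:lower}, uses a function assembled from many small lookup tables. The function is easy to write down. A rule of nearly minimum size, however, must store almost every table entry exactly once, in the tree of some vertex. Deciding which entries can share a vertex encodes satisfiability.

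\section{Conclusion and discussion}

Under local-iteration alignment, one round can be distilled exactly in polynomial time. Two rounds already require time nearly exponential in the size of the rule, assuming ETH. The hard instances remain hard when every path of the rule is linearly represented, because the distiller must still decide which vertex computes what. A classifier with a large margin makes this decision tractable for any number of vertices and rounds.

Three questions remain. Our lower bounds are proved for $l=2$, which settles the general problem but not each fixed $l\ge3$. Our pruning test uses exact linear representation, as the earlier definitions provide, and we do not know how much error a depth-independent algorithm can tolerate. Finally, the hard rules use vertex identifiers, so the complexity of distilling equivariant rules is open.

\begin{thebibliography}{99}\small
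\bibitem[Ben-David et~al.(2009)]{bendavid2009} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Blum et~al.(1995)]{blum1995} A.~Blum, L.~Hellerstein, and N.~Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. \emph{J. Comput. Syst. Sci.}, 50, 1995.
\bibitem[Blumer et~al.(1987)]{blumer1987} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Occam's razor. \emph{Inf. Process. Lett.}, 24, 1987.
\bibitem[Boix-Adser\`a(2024)]{boix2024} E.~Boix-Adser\`a. Towards a theory of model distillation. arXiv:2403.09053, 2024.
\bibitem[Diakonikolas et~al.(2020)]{diakonikolas2020} I.~Diakonikolas, D.~Kane, and P.~Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. \emph{NeurIPS}, 2020.
\bibitem[Dinur(2007)]{dinur2007} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54, 2007.
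\bibitem[Dinur(2016)]{dinur2016} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem[Elhage et~al.(2022)]{elhage2022} N.~Elhage et~al. Toy models of superposition. \emph{Transformer Circuits Thread}, 2022.
\bibitem[Fetrat~Qharabagh et~al.(2026)]{fetrat2026} M.~Fetrat Qharabagh, A.~Back de Luca, G.~Giapitzakis, and K.~Fountoulakis. Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207, 2026.
\bibitem[Garey and Johnson(1979)]{garey1979} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem[Guijarro et~al.(1999)]{guijarro1999} D.~Guijarro, V.~Lav\'in, and V.~Raghavan. Exact learning when irrelevant variables abound. \emph{Inf. Process. Lett.}, 70, 1999.
\bibitem[Hinton et~al.(2015)]{hinton2015} G.~Hinton, O.~Vinyals, and J.~Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
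\bibitem[Impagliazzo et~al.(2001)]{ipz2001} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
\bibitem[Joshi et~al.(2025)]{joshi2025} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.
\bibitem[Kane and Tao(2017)]{kane2017} D.~Kane and T.~Tao. A bound on partitioning clusters. \emph{Electron. J. Combin.}, 24, 2017.
\bibitem[Koch et~al.(2023)]{koch2023} C.~Koch, C.~Strassle, and L.-Y.~Tan. Properly learning decision trees with queries is NP-hard. \emph{FOCS}, 2023.
\bibitem[Komusiewicz et~al.(2023)]{komusiewicz2023} C.~Komusiewicz, P.~Kunz, F.~Sommer, and M.~Sorge. On computing optimal tree ensembles. \emph{ICML}, 2023.
\bibitem[Le and Weber(2026)]{le2026} T.~Le and M.~Weber. Towards distillation guarantees under algorithmic alignment for combinatorial optimization. arXiv:2605.20074, 2026.
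\bibitem[Manurangsi and Raghavendra(2017)]{manurangsi2017} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
\bibitem[Mehta and Raghavan(2002)]{mehta2002} D.~Mehta and V.~Raghavan. Decision tree approximations of Boolean functions. \emph{Theor. Comput. Sci.}, 270, 2002.
\bibitem[Novikoff(1962)]{novikoff1962} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Papadimitriou and Yannakakis(1991)]{py1991} C.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43, 1991.
\bibitem[Park et~al.(2024)]{park2024} K.~Park, Y.~J.~Choe, and V.~Veitch. The linear representation hypothesis and the geometry of large language models. \emph{ICML}, 2024.
\bibitem[Pitt and Valiant(1988)]{pitt1988} L.~Pitt and L.~Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 35, 1988.
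\bibitem[Wittig et~al.(2026)]{wittig2026} S.~Wittig, A.~Vasileiou, R.~Nerem, T.~Stoll, F.~Geerts, Y.~Wang, and C.~Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
\bibitem[Xu et~al.(2020)]{xu2020} K.~Xu, J.~Li, M.~Zhang, S.~Du, K.~Kawarabayashi, and S.~Jegelka. What can neural networks reason about? \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:blind}}\label{app:blind}

\begin{proof}
Let $b\in Z'_T$. If vertex $n$ violates an identifier literal of $b$, then $\cA^l[b]=0$. If $b$ consists only of identifier literals satisfied by $n$, then $\cA^l[b]=1$, the empty conjunction.

Otherwise the path of $b$ enters $T_n$, so $b$ contains the full identifier of $n$. In the run of $\cA^l[b]$, every vertex other than $n$ then has state $0$ from round $1$ onwards. Since $l\ge2$, all state bits that $b$ reads in the last round are $0$. If $b$ has a positive state literal, then $\cA^l[b]=0$. If not, $\cA^l[b]$ is the conjunction of the static literals of $b$, which belongs to $Z'_{T_n^0}$.
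\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Packing and test sets}

Write $\theta=\log_23$.

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
We show by induction on $d$ that a set $\cS$ of conjunctions whose span has dimension at most $m$ satisfies $|\cS|\le m^\theta$. For $d=0$ the only conjunction is $1$, and the claim holds.

For $d\ge1$, split $\cS$ into the conjunctions that contain $\neg\xi_d$, those that contain $\xi_d$, and the rest. Delete the literal on $\xi_d$ where it is present. This gives three sets of conjunctions in $d-1$ variables, of total size $|\cS|$. Let $V_0,V_1,V_*$ be their spans. The span of $\cS$ contains the spaces
\[
(1-\xi_d)V_0,\qquad \xi_dV_1,\qquad V_*,
\]
which have the same dimensions as $V_0,V_1,V_*$. Their members respectively vanish when $\xi_d=1$, vanish when $\xi_d=0$, and do not depend on $\xi_d$. Hence any two of these spaces intersect only in $0$.

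Order the three dimensions as $m_1\ge m_2\ge m_3$. Then $m_1+m_2\le m$, and induction gives
\[
|\cS|\le m_1^\theta+m_2^\theta+m_3^\theta\le m_1^\theta+2m_2^\theta\le(m_1+m_2)^\theta\le m^\theta.
\]
For the third inequality, note that $t\mapsto(t+m_2)^\theta-t^\theta$ is nondecreasing, and that its value at $t=m_2$ is $(2^\theta-1)m_2^\theta=2m_2^\theta$.
\end{proof}

\begin{lemma}\label{lem:test}
Given $q$ conjunctions in $d$ variables, the following can be computed deterministically in time $\poly(q,d)$:
\begin{enumerate}[label=(\roman*)]
\item the sum of $g^2$ over a given subcube, for a given linear combination $g$ of the conjunctions;
\item a test set for the conjunctions with at most $q$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
For conjunctions $b,b'$, consider the literals of $b$, of $b'$ and of the subcube. If they conflict, the sum of $bb'$ over the subcube is $0$. Otherwise it is $2^{d-j}$, where $j$ is the number of variables they fix. Expanding $g^2$ proves (i).

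For (ii), use the Gram matrix on the whole cube to select a basis of the span. Start with $X=\emptyset$. By Gaussian elimination, look for a nonzero combination $g$ of the basis that vanishes on $X$. If there is none, $X$ is a test set. Otherwise, fix the variables one at a time, using (i) to keep the sum of $g^2$ over the current subcube positive. This ends at a point where $g\ne0$, which we add to $X$. Each addition lowers the dimension of the subspace vanishing on $X$, so there are at most $q$ additions.
\end{proof}

\subsection{Building the pool and fitting a tree}

\begin{lemma}\label{lem:pool}
Let $T$ have depth at most $r$, and suppose that $\varphi$ satisfies condition (i) of Definition~\ref{def:onestep}. Then Phase 1 runs in time $\poly(d,m)$ and returns a pool with $Z'_T\subseteq\cP$ and $|\cP|\le1+rm^\theta$.
\end{lemma}

\begin{proof}
We show by induction that every $b\in Z'_T$ of length $i$ lies in $\cP_i$. This holds for $i=0$. For $i\ge1$, the conjunction of the parent node lies in $\cP_{i-1}$, so $b\in\cS_i$. The vector $w_b$ solves the linear system on $X_i$, so $b\in\cP_i$.

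Restriction to $X_i$ is injective on the span of $\cS_i$, because $X_i$ is a test set. It maps the span of $\cP_i$ into the span of the $m$ coordinates of $\varphi|_{X_i}$. Thus $\cP_i$ spans a space of dimension at most $m$ \emph{as functions on the whole cube}. Lemma~\ref{lem:packing} gives $|\cP_i|\le m^\theta$.

It follows that $|X_i|\le|\cS_i|\le2dm^\theta$ for all $i$. Each of the $r\le d$ iterations computes one test set and solves $|\cS_i|$ linear systems of polynomial size.
\end{proof}

We next recall the tree-building dynamic program \citep{guijarro1999,mehta2002}, which we call $\Fit$. Suppose that for each $b\in\cP$ we know which leaf labels are \emph{admissible} at $b$. Put $\mathrm{cost}(b)=0$ if some label is admissible. Otherwise put
\[
\mathrm{cost}(b)=1+\min_j\bigl(\mathrm{cost}(b\wedge\xi_j)+\mathrm{cost}(b\wedge\neg\xi_j)\bigr).
\]
The minimum is over variables absent from $b$ for which both extensions lie in $\cP$, and an empty minimum is $\infty$. By induction on decreasing length, $\mathrm{cost}(b)$ is the least size of a subtree at $b$ that stays in $\cP$ and has admissible leaves. So in time $\poly(|\cP|,d)$, $\Fit$ finds a smallest tree with $Z'_{\widehat T}\subseteq\cP$ and admissible leaves, or reports that none exists. Its depth is at most $r$, since no member of $\cP$ has more than $r$ literals.

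\begin{lemma}\label{lem:exact}
Under the assumptions of Lemma~\ref{lem:pool}, suppose that $T$ can be evaluated at any point. Then one can compute, deterministically in time $\poly(d,m)$, a tree equivalent to $T$ whose depth is at most $r$ and whose size is at most that of $T$.
\end{lemma}

\begin{proof}
Build $\cP$ and a test set $X$ for $\cP$. The function $T$ is the sum of the conjunctions of its $1$-leaves, so it lies in the span of $\cP$. Solve the system $\sum_{b\in\cP}\lambda_bb(\xi)=T(\xi)$, $\xi\in X$. Since $X$ is a test set, any solution represents $T$ on the whole cube.

Call a label $\alpha$ admissible at $b$ if $\sum_{\xi:b(\xi)=1}(T(\xi)-\alpha)^2=0$. We can decide this by Lemma~\ref{lem:test}(i), since $1\in\cP$. A tree with admissible leaves is equivalent to $T$, and $T$ itself is a feasible solution for $\Fit$.
\end{proof}

\subsection{The three algorithms}

\begin{proof}[Proof of part (a)]
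Let $T$ witness $f\in\cF^\tau_{s,r}$. Obtain $T^\circ$ by fixing the identifier bits of $T$ to $n$, and regard it as a rule that ignores $v$. It has size at most $s$ and depth at most $r$, and $T^\circ(v,x)=f(x)$. So we can evaluate it.

Each root-prefix conjunction of $T^\circ$ has the form $b(n,\cdot)=\cA^1[b]$ for some $b\in Z'_T$. It is therefore a linear function of $\varphi(v,x):=\varphi(x)$. Lemma~\ref{lem:exact} returns a tree $\widehat T$ equivalent to $T^\circ$ within the size and depth bounds, and $\cA^1[\widehat T]=f$.
\end{proof}

For parts (b) and (c), it suffices to find a member of $\cC_{s,r}$ that agrees with $f$ on the sample \citep{blumer1987}. Indeed, listing nodes in preorder shows that there are at most $(d+3)^{2s+1}$ trees of size at most $s$. A tree whose algorithm has error above $\epsilon$ is consistent with the sample with probability at most $e^{-\epsilon N}$. By \eqref{eq:N}, the union bound is at most $\delta$.

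\begin{proof}[Proof of part (b)]
Run Algorithm~\ref{alg:main}. To compute $\widehat T$, call $\Fit$ with $\alpha$ admissible at $b$ when $g_w(\xi)=\alpha$ for every $\xi\in Y$ with $b(\xi)=1$.

Any rule that agrees with $g_w$ on $Y$ produces the same states as $g_w$ on every sample, by induction on the round. This has two consequences. First, a returned tree is consistent with $f$ on the sample. Second, if the true rule $T$ agrees with $g_w$ on $Y$, then the iteration returns a tree. In that case the outputs are correct, and $T$ is feasible for $\Fit$ by Lemma~\ref{lem:pool}.

Suppose the algorithm never returns, and let $\beta=\max_\xi\|\psi(\xi)\|$. For $0\le k\le\lfloor\kappa^2\rfloor+1$ we construct $w_k\in\cW_k$ with
\[
\langle w_k,w^*\rangle\ge k,\qquad\|w_k\|^2\le k\beta^2.
\]
Take $w_0=0$. Since the iteration for $w_k$ does not return, its set $Y$ contains a point $\xi$ with $g_{w_k}(\xi)\ne T(\xi)$. Put $\sigma=1-2g_{w_k}(\xi)=2T(\xi)-1$. Then $\sigma\langle w_k,\psi(\xi)\rangle\le0$ and $\sigma\langle w^*,\psi(\xi)\rangle\ge1$. Hence $w_{k+1}=w_k+\sigma\psi(\xi)\in\cW_{k+1}$ satisfies both inequalities.

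Cauchy--Schwarz now gives $k\le\sqrt k\,\beta\|w^*\|\le\sqrt k\,\kappa$. This is false for $k=\lfloor\kappa^2\rfloor+1$, so the algorithm returns.

Finally, $|Y|\le Nnl$ implies $|\cW_k|\le(Nnl)^k$. There are at most $(\kappa^2+1)(Nnl)^{\kappa^2}$ iterations, each taking time $\poly(N,d,l,m)$.
\end{proof}

\begin{proof}[Proof of part (c)]
We first find the static bits that matter on the sample, by the usual query method \citep{blum1995}. For a set $J$ of static bits, let $x^J$ be $x$ with all static bits outside $J$ set to $0$. Start with $J=\emptyset$. While some sample has $f(x_j)\ne f(x_j^J)$, move from $x_j$ to $x_j^J$ one bit at a time, and add to $J$ a bit whose flip changes $f$. Every added bit is new and occurs in the true tree $T$. The process therefore stops with $|J|\le s$.

Fixing the static bits outside $J$ to $0$ in $T$ gives a tree whose algorithm computes $x\mapsto f(x^J)$. This tree is consistent with the sample and uses only $J$, the state bits and the identifier bits. We can thus enumerate the at most $(s+2n+3)^{2s+1}$ trees on these variables with size at most $s$ and depth at most $r$, and return a consistent one.
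\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Notation and the source problem}

We use the quasilinear PCP theorem \citep{dinur2007}, followed by the linear-size reduction to bounded occurrences \citep{py1991}.

\begin{theorem}\label{thm:pcp}
There are constants $\gamma\in(0,1)$, $D$ and $c_0$, and a polynomial-time reduction from 3-SAT to $(\gamma,D)$-Gap-3SAT that maps formulas with $L$ clauses to formulas with $K=O(L\log^{c_0}L)$ clauses.
\end{theorem}

Below, $\Phi$ is an instance of $(\gamma,D)$-Gap-3SAT with $K$ clauses, and implied constants may depend on $\gamma$ and $D$. By repeating literals and increasing $D$, we assume that every clause has exactly three literals. We also assume that every variable occurs. There are then between $3K/D$ and $3K$ variables.

Both reductions use functions of the following form. Let $P$ be a power of two. Among the static bits, designate:
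\begin{itemize}
\item a vector $\pi$ of \emph{control bits}, and one \emph{sign bit} $e$;
\item an \emph{address} $c\in[P]$, written with $\log_2P$ bits;
\item \emph{data bits} $z_{i,j}$ for $i\in[M]$ and $j\in[P]$.
\end{itemize}
We call $i\in[M]$ an \emph{item}. Given distinct nonempty sets $R_1,\dots,R_M$ of control vectors, define
\begin{equation}\label{eq:F}
F=e\oplus\bigoplus_{i:\ \pi\in R_i}z_{i,c}.
\end{equation}
This function ignores $\Init$. The bit $z_{i,j}$ is \emph{active} on an input if $\pi\in R_i$ and $c=j$. Flipping a data bit changes $F$ exactly when that bit is active. The \emph{table} of item $i$ is the tree of size $2P-1$ that reads $c$ and returns $z_{i,c}$.

Let $Q_i$ be the set of control literals that hold throughout $R_i$. A set $I$ of items is \emph{separable} if every $I'\subseteq I$ with $|I'|\ge2$ has a control bit that occurs in $Q_i$ for all $i\in I'$, and not always with the same sign.

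\subsection{The structure of small rules}

The next lemma applies to every tree, whether or not it is in selector form.

\begin{lemma}\label{lem:rigid}
Suppose $\cA^2[T]=F$ and $T$ has size at most $2MP+\Delta$, where $\Delta\ge0$. Then there are $n-1$ disjoint separable sets that together contain all but at most $8(\Delta+1)/P$ items.
\end{lemma}

\begin{proof}
The output is determined by $n+1$ evaluations of $T$: the $n$ evaluations of round one, and the \emph{final} evaluation at vertex $n$ in round two. We repeatedly use the following fact.
\begin{quote}
$(*)$ If a data bit $z$ is active, then one of these evaluations reaches a node labeled $z$.
\end{quote}
Indeed, if none did, flipping $z$ would leave the output unchanged.

\paragraph{Step 1: counting nodes.} A \emph{data node} is a node labeled by a data bit. Its \emph{level} is the number of data nodes strictly above it. Give it weight $2$ if its level is $0$, and weight $1$ otherwise. Let $W(z)$ be the total weight of the nodes labeled $z$.

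A \emph{fork} is a node both of whose child subtrees contain a data node of level $0$. A fork is not a data node. The data nodes of level $0$ form a nonempty antichain, so their number exceeds the number of forks by one. Call an internal node \emph{spare} if it is neither a data node nor a fork. Then
\begin{equation}\label{eq:size}
\mathrm{size}(T)=\sum_zW(z)-1+\#\{\text{spare nodes}\}.
\end{equation}

Fix a data bit $z$. For each node labeled $z$, form the conjunction of the data literals on the path to it. Activity does not depend on the data bits. So by $(*)$, these conjunctions cover all assignments of the data bits. One nonempty conjunction cannot do this. Two nonempty conjunctions can do it only if they are opposite literals. Consequently $W(z)\ge2$, and equality leaves two possibilities:
\begin{enumerate}[label=(\Alph*)]
\item $z$ labels exactly one node, of level $0$;
\item $z$ labels exactly two nodes, both of level $1$, whose paths contain $z'$ and $\neg z'$ respectively, for some data bit $z'\ne z$.
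\end{enumerate}
Call $z$ \emph{heavy} if $W(z)\ge3$. Call a node \emph{bad} if it is spare or has a heavy label. By \eqref{eq:size},
\[
\sum_z\bigl(W(z)-2\bigr)+\#\{\text{spare nodes}\}\le\Delta+1.
\]
There are thus at most $\Delta+1$ heavy bits and at most $\Delta+1$ spare nodes. A heavy bit labels at most $W(z)\le3(W(z)-2)$ nodes, so there are at most $3(\Delta+1)$ bad nodes.

\paragraph{Step 2: most data bits are read once, just above the leaves.} A \emph{block} is the subtree rooted at a data node of level $0$. Blocks are disjoint and contain no forks. We claim that a block without bad nodes has only one internal node.

All internal nodes of such a block are data nodes. The label $z'$ of its root has type (A). Any other internal node has a label $z$ of type (B), and is a child of the root. Since $z'$ occurs only once, the second node labeled $z$ is the other child. The block then computes a Boolean function $g(z,z')$, and neither bit occurs elsewhere in $T$. So $F$ depends on these two bits only through $g$.

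The sets $R_i\times\{j\}$ are distinct, so on some input exactly one of $z,z'$ is active. The value of $g$ must then determine that bit. As $g$ takes only two values, it equals that bit or its negation. Hence $F$ ignores the other bit. This is impossible, because every data bit is active somewhere. The claim follows.

Call a data bit \emph{clean} if it has type (A) and both children of its node are leaves. By the claim, at most $3(\Delta+1)$ blocks have more than one internal node. This bounds the number of unclean bits of type (A). The parent of a level-$1$ node is either the root of such a block or a spare node. So there are at most $8(\Delta+1)$ nodes of level $1$, and at most $4(\Delta+1)$ bits of type (B). Including the heavy bits, at most $8(\Delta+1)$ data bits are unclean.

Fix $j\in[P]$ for which at most $8(\Delta+1)/P$ of the bits $z_{1,j},\dots,z_{M,j}$ are unclean.

\paragraph{Step 3: assigning clean bits to vertices.} Let $z_{i,j}$ be clean, with node $\nu_i$. By $(*)$, each static literal on the path to $\nu_i$ holds whenever $z_{i,j}$ is active. It therefore belongs to $Q_i$ or is an address literal satisfied by $j$.

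The two leaves below $\nu_i$ have different labels, since $F$ depends on $z_{i,j}$. So an evaluation that reaches $\nu_i$ returns $z_{i,j}\oplus\beta$ for a constant $\beta$. Fix the static bits so that $\pi\in R_i$, $c=j$, all data bits are $0$, and $e=1\oplus\beta$. Then $F=1\oplus\beta$, so the final evaluation does not reach $\nu_i$, whatever $\Init$ is.

By $(*)$, for every $\Init$ some evaluation of round one reaches $\nu_i$. Thus the path to $\nu_i$ has no state literal, and its identifier literals are satisfied by some vertex $v_i$. Moreover $v_i\ne n$, since otherwise the final evaluation would reach $\nu_i$.

For $v\in[n-1]$, let $I_v$ consist of the items $i$ with $z_{i,j}$ clean and $v_i=v$. Take $I'\subseteq I_v$ with $|I'|\ge2$. The lowest common ancestor of the nodes $\nu_i$, $i\in I'$, queries a bit that occurs on all their paths, with both signs represented. All these paths are consistent with the identifier $v$ and the address $j$, and none has a state literal. The bit is therefore a control bit, and its literals belong to the respective sets $Q_i$. Hence $I_v$ is separable.
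\end{proof}

\subsection{A reduction with four vertices}\label{app:four}

\paragraph{Construction} Form a formula $\Phi'$ with three copies $(1,j),(2,j),(3,j)$ of each variable $j$ of $\Phi$. The copies $(p,\cdot)$ make up \emph{part} $p$. In each clause of $\Phi$, let the $p$-th literal use the copy in part $p$. For every $j$, add the three implications $(1,j)\to(2,j)\to(3,j)\to(1,j)$ as clauses.

The formula $\Phi'$ has $O(K)$ clauses, each with at most one literal from each part. Every variable occurs at most $D+2$ times. If $\Phi$ is satisfiable, so is $\Phi'$. If an assignment violates $t$ clauses of $\Phi'$, its first part violates at most $Dt$ clauses of $\Phi$. This is because each variable whose copies disagree violates one of its own implications.

The control bits consist of a field $q$ that can name any clause of $\Phi'$ and, for each $p\in[3]$, a field $a^p$ that can name any variable, together with two bits $u^p_0,u^p_1$. This is $O(\log K)$ bits in all. There are $M=O(K)$ items, and each $R_i$ is a subcube.
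\begin{itemize}
\item The item of a variable $(p,j)$ requires $a^p=j$ and $u^p_0=u^p_1=1$.
\item The item of a clause requires that $q$ name the clause. For each of its literals, say ``$(p,j)$ has value $\alpha$'', it also requires $a^p=j$ and $u^p_\alpha=0$.
\end{itemize}
Let $n=4$ and define $F$ by \eqref{eq:F}, using extra input bits. At most four data bits are active at once, so $F$ has decision-tree depth $O(\log K+\log P)$.

\paragraph{Satisfiable instances} Let $\sigma$ satisfy $\Phi'$, and assign each clause to one variable that satisfies it. For $p\in[3]$, the tree $T_p$ reads $a^p$. If this names a variable $j$, put $\alpha=\sigma(p,j)$ and query $u^p_\alpha$.
\begin{itemize}
\item If $u^p_\alpha=1$, check that $u^p_{1-\alpha}=1$, and enter the table of $(p,j)$.
\item If $u^p_\alpha=0$, read the bits of $q$ in order, for as long as the prefix matches a clause assigned to $(p,j)$. Once $q$ has been read in full and names such a clause, check the remaining literals of its item in a fixed order, and enter its table.
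\end{itemize}
Every failed check leads to a $0$-leaf. The path to the table of item $i$ consists exactly of $Q_i$, and each table appears in exactly one of the three trees.

Let $T_4$ read the states of vertices $1,2,3$, then read $e$, and return the parity of these four bits. The tree $T$ in selector form with these subtrees satisfies $\cA^2[T]=F$. Its number of internal nodes outside the tables is at most an explicit bound $\Delta=O(K\log K)$, independent of $\sigma$ and $P$. Let $P$ be the least power of two such that
\begin{equation}\label{eq:U}
U:=\frac{8(\Delta+1)}{P}<\frac{\gamma K}{D(D+2)}.
\end{equation}
Then $P=O(\log K)$. The size of $T$ is at most $s:=2MP+\Delta=O(K\log K)$, and its depth is at most an explicit $r=O(\log K)$.

By Lemma~\ref{lem:blind}, $Z_T\subseteq\{0,1,e,1-e\}$. So the representation $\varphi=(1,e,1-e)$ satisfies local-iteration alignment with $m=3$, $\tau=1$ and $B=\sqrt2$.

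\paragraph{Unsatisfiable instances} Suppose some tree of size at most $s$ computes $F$ in two rounds. We show that $\Phi$ is satisfiable. Lemma~\ref{lem:rigid} gives three disjoint separable sets that cover all but at most $U$ items. Since $U<3K/D$, every part has a covered variable.

Variable items from different parts share no control bit, so they lie in different sets. There are three parts and three sets. We can therefore name the sets $I_1,I_2,I_3$ so that $I_p$ contains all covered variables of part $p$. Every clause in $I_p$ has a literal in part $p$, since it must share a control bit with a variable item in $I_p$.

Let $(p,j)$ be covered. The set $I_p$ cannot contain two clauses with opposite literals on $(p,j)$. If it did, the only bits common to those two items and the item of $(p,j)$ would be the bits of $a^p$, on which all three agree. So we can give $(p,j)$ a value that satisfies every clause of $I_p$ in which it occurs. Give uncovered variables arbitrary values.

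A violated clause is now uncovered or contains an uncovered variable. At most $(D+2)U$ clauses of $\Phi'$ are violated. By \eqref{eq:U}, some assignment violates fewer than $\gamma K$ clauses of $\Phi$. By the promise, $\Phi$ is satisfiable.

\paragraph{A one-step aligned representation} For $\alpha\in\{0,1\}$, build a tree $T^{(\alpha)}$ by the recipe above with two changes. Use the constant assignment $\sigma\equiv\alpha$, and assign to $(p,j)$ every clause containing the literal ``$(p,j)$ has value $\alpha$''. A clause may now be assigned to several variables or to none. Both trees can be constructed from $\Phi$ in polynomial time. They have size $O(K\log K)$ and depth $O(\log K)$.

For any satisfying $\sigma$, the subtree of $T_p$ below $a^p=j$ is a pruning of the corresponding subtree of $T^{(\sigma(p,j))}$. The rest of $T$ is common to all three trees. Hence $Z'_T\subseteq Z'_{T^{(0)}}\cup Z'_{T^{(1)}}$.

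Let $\varphi=\psi$ list the members of this union. Then condition (i) of Definition~\ref{def:onestep} holds. Each argument follows one path in each of the two trees, so $\|\psi\|^2=O(\log K)$ everywhere. Also, $2T-1$ is a signed sum of at most $s+1$ coordinates, one for each leaf of $T$. So condition (ii) holds with an explicit $\kappa$ satisfying $\kappa^2=O(K\log^2K)$.

\subsection{A reduction without extra input bits}\label{app:graph}

\paragraph{Construction} We use the classical reduction to vertex cover \citep{garey1979}. The graph $H$ has an edge between the two literals of each variable, a triangle for each clause, and an edge from each triangle corner to its literal. Its \emph{budget} is the number of variables plus $2K$. Add isolated edges, each raising the budget by one, until the budget is $n-1$ for a power of two $n$. Then $n=\Theta(K)$, and $H$ has bounded degree and $M=O(n)$ edges.

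If $\Phi$ is satisfiable, $H$ has a vertex cover of size $n-1$. Take the true literals, two corners of each triangle (omitting a corner whose literal is true), and one end of each isolated edge.

Conversely, a cover of size at most $n-1+U$ gives an assignment that violates at most $DU$ clauses. Each variable edge and each isolated edge needs one cover vertex, and each triangle needs two. So at most $U$ of these pieces use more. For each variable, make true a literal that is in the cover. A clause is satisfied unless its triangle, or the edge of one of its variables, is one of the exceptional pieces.

The items are the edges of $H$. For each vertex $j$ of $H$, there is a field $a^j$ of $O(1)$ control bits that can name any edge at $j$. There is also a field $q$ of $\lceil\log_2M\rceil+1$ control bits. Give each edge a distinct $q$-code beginning with $0$. For an edge $i=\{j,j'\}$, let
\[
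R_i=\{\pi:\ a^j\text{ and }a^{j'}\text{ both name }i,\text{ and $q$ is the code of $i$ or its bitwise complement}\}.
\]
These sets are disjoint. The set $Q_i$ fixes $a^j$ and $a^{j'}$ and contains no literal on $q$. Define $F$ by \eqref{eq:F}. It has decision-tree depth $O(\log n+\log P)$.

\paragraph{Satisfiable instances} Match the $n-1$ vertices of a cover with the vertices $1,\dots,n-1$ of the local-iteration algorithm. Assign each edge $i$ to one endpoint in the cover, and let $v(i)$ be the vertex matched with that endpoint.

If $v$ is matched with $j$, then $T_v$ reads $a^j$. It enters the table of the named edge if that edge is assigned to $j$, and returns $0$ otherwise. The tree $T_n$ reads $q$, which identifies at most one edge $i$, and then checks whether $\pi\in R_i$. If so, it reads the state of $v(i)$, then reads $e$, and returns their parity. In all other cases it returns $e$.

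The resulting tree $T$ in selector form satisfies $\cA^2[T]=F$. It has at most $\Delta=O(n)$ internal nodes outside the tables, for an explicit $\Delta$ independent of the cover and of $P$. Choose a constant power of two $P$ with $U:=8(\Delta+1)/P<\gamma K/D$. Then $T$ has size at most $s:=2MP+\Delta=O(n)$ and depth at most an explicit $r=O(\log n)$.

Only $O(n)$ static bits are used. For large $n$, we can take all of them among the $\binom n2$ adjacency bits. The tree $T_n^0$ does not depend on the cover. Let $\varphi$ list its root-prefix conjunctions. By Lemma~\ref{lem:blind}, local-iteration alignment holds with $\tau=1$, $m=O(n)$ and $B^2=O(\log n)$.

\paragraph{Unsatisfiable instances} The items of a separable set of size at least two share a control bit, so the corresponding edges share an endpoint. Thus one vertex of $H$ covers any separable set. If a tree of size at most $s$ computes $F$ in two rounds, Lemma~\ref{lem:rigid} yields a vertex cover of size at most $n-1+U$. Some assignment then violates at most $DU<\gamma K$ clauses, and so $\Phi$ is satisfiable.

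\subsection{From a distiller to a satisfiability algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each reduction, Boolean circuits for $F$ and for the representation can be built from $\Phi$ in polynomial time. These convert to ReLU networks of polynomial size, using $\neg t=1-t$ and $t\wedge t'=\max(0,t+t'-1)$. If $\Phi$ is satisfiable, the resulting source belongs to the required source class. If it is not, then $F\notin\cC_{s,r}$.

We next choose $\epsilon$ so that approximation forces equality. If $\widehat T$ has depth at most $r$, then $\cA^2[\widehat T]$ has decision-tree depth at most $r\min(n+1,r)$. One can either simulate all $n+1$ evaluations, or simulate the final one and answer each of its queries with at most $r$ queries to the input. Let $\rho$ bound both this quantity and the decision-tree depth of $F$. We may take $\rho=O(\log K)$ in Appendix~\ref{app:four} and $\rho=O(\log^2K)$ in Appendix~\ref{app:graph}.

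If the two functions differ at a point, they differ on the whole subcube fixed by their two decision paths at that point. This subcube has uniform measure at least $2^{-2\rho}$. Set $\epsilon=2^{-2\rho-1}$.

Run the supposed distiller on the source, with uniform samples and $\delta=1/3$, and stop it at its time bound. Accept if it returns a tree $\widehat T$ within the size and depth bounds such that $\cA^2[\widehat T]$ agrees with $F$ on $1/\epsilon$ fresh uniform inputs. If $\Phi$ is satisfiable, then with probability at least $2/3$ the error is at most $\epsilon$, hence zero, and we accept. If $\Phi$ is unsatisfiable, every eligible tree has error at least $2\epsilon$. We then accept with probability at most $(1-2\epsilon)^{1/\epsilon}<1/3$.

\emph{Parts (a) and (c).} Use Appendix~\ref{app:four}. All of $d,m,s,2^r,\tau,B$ and $1/\epsilon$ are polynomial in $K$. By Theorem~\ref{thm:pcp}, a distiller running in time $\poly$ gives $\NP\subseteq\mathsf{BPP}$, and hence $\NP=\RP$. Moreover, $s$ and $\kappa^2$ are both $O(L\log^{c_0+2}L)$. With $C=c_0+3$, either of the two subexponential running times would decide 3-SAT in time $2^{o(L)}$, contradicting ETH.

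\emph{Part (b).} Use Appendix~\ref{app:graph}. Here $n=\Theta(K)$, and $\poly$ is at most $2^{O(\log^2K)}$. Time $2^{n/\log^Cn}\cdot\poly$ again decides 3-SAT in time $2^{o(L)}$. Time $2^{o(n)}\cdot\poly$ solves $(\gamma,D)$-Gap-3SAT in time $2^{o(K)}$. The reduction works for all constants $\gamma$ and $D$, so this contradicts Gap-ETH.
\end{proof}

\end{document}
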